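# A short proof of asymptotic optimality in sequential anomaly identification with observation control under generalized error metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anomalous members of a set of data sources are to be identified as quickly as possible under a sampling budget. Control is required either of the probability of $k$ or more errors, or of the probabilities of $k_1$ or more false positives and $k_2$ or more false negatives. Tsopelakos and Fellouris characterized the optimal expected stopping time to first order, and showed that the sum-intersection and leap rules attain it under suitable sampling. A short, self-contained proof of their theorem is given for the same policies. One Lipschitz function of the log-likelihood ratios describes both the stopping rule and the optimal constant, and one Wald-type estimate yields both the lower and the upper bound. The two error metrics are handled together, and finite Kullback–Leibler numbers replace the original moment assumptions. Two boundary cases of the original statement are shown to be incorrect and are repaired.

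## I. Introduction

A monitor of many communication links or sensors can often observe only a few of them at a time. It must then choose which sources to observe, when to stop, and which ones to report as anomalous. When the sources are numerous, it is natural to tolerate a few wrong labels in return for a faster decision.

Adaptive choice of observations goes back to Chernoff [4]; see also [5]. Anomaly identification under sampling constraints is studied with classical error metrics in [3], [6], and for composite hypotheses in [9]. For generalized error metrics and full sampling, Song and Fellouris [2] introduced the sum-intersection and leap rules and proved their first-order optimality. Liu and Song [8] developed a second-order theory for full sampling under finite second moments.

Tsopelakos and Fellouris [1] combined generalized error metrics with a sampling constraint. Their result has three parts:

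1. a universal lower bound [1, Theorems 4.1–4.3];
2. a condition on the sampling frequencies under which the rules of [2] attain it [1, Theorems 5.1–5.2];
3. probabilistic sampling rules that meet the condition [1, Theorem 6.3].

Their proof treats the two metrics separately. It relies on lemmas from [2] and [3], a martingale strong law, and Rosenthal's inequality. It assumes an $L\log L$ moment for the lower bound and, in general, a moment of order above four for the sampling rules.

In the present work, the three parts are Theorems 4.1, 5.1 and 6.1. We measure the evidence for the best supported decision by a homogeneous Lipschitz function $\psi$ of the log-likelihood ratios. Every reliable policy must drive $\psi$ up to about $|\log\alpha|$, and the rules of [2] have stopped by the time it gets there. It remains to replace the log-likelihood ratios by their drifts, which one truncation argument does for all policies at once. The only outside tools are Wald's likelihood ratio identity and the inequalities of Doob and Azuma–Hoeffding.

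Several ingredients have precedents. The change of measure tailored to each acceptable decision, and the union bound for the error probabilities, come from [2]. Maximizing over correct answers, and stopping when all alternatives to some answer are rejected, appear in Degenne and Koolen [7], who treat bandits with one observation per round and a single error level. First passage of a homogeneous function of a random walk under first moments was studied by Farrell [10]. The exponential consistency bound follows Chernoff [4]. Our contribution is the reduction of the whole theorem to the function $\psi$ and to Lemma 4.1.

Two statements in [1] are false as printed, so we prove corrected versions. The constant for the familywise problem can be too small when $0<|A|<k_1-1$ or $0<|A^c|<k_2-1$, where $A$ is the anomalous set (Remark 3.1). A factor is also missing when one error level is held fixed (Remark 5.1). In all other cases our conclusions include those of [1]. All references to [1] are to the arXiv version listed below.

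Section II states the two problems, and Section III defines the optimal constants and $\psi$. Sections IV–VI contain the three theorems, and Section VII concludes. The proofs are in Appendices A–C.

We write $[M]:=\{1,\dots,M\}$, $x^\pm:=\max\{\pm x,0\}$ and $\min\emptyset:=\infty$. Products and inequalities of vectors are coordinatewise. The relations $x\sim y$, $x\gtrsim y$ and $x\lesssim y$ mean $\lim x/y=1$, $\liminf x/y\ge1$ and $\limsup x/y\le1$.

## II. Problem formulation

There are $M$ independent sources. Source $i$ generates iid observations $X_i(1),X_i(2),\dots$, whose density with respect to a $\sigma$-finite measure $\nu_i$ is $f_{1i}$ if the source is anomalous and $f_{0i}$ otherwise. We write $\mathsf P_A$ and $\mathsf E_A$ when the anomalous set is $A\subseteq[M]$. Independent uniform vectors $Z(0),Z(1),\dots$ are available for randomization.

A *sampling rule* $R$ selects the set $R(n)\subseteq[M]$ observed at each time $n\ge1$. This set is $\mathcal F_{n-1}$-measurable, where $\mathcal F_n$ is generated by $Z(0),\dots,Z(n)$ and the observations taken up to time $n$. A *policy* $(R,T,\Delta)$ adds a stopping time $T\ge1$ and an $\mathcal F_T$-measurable decision $\Delta\subseteq[M]$. Events involving $\Delta$ are understood to include $T<\infty$. We set $R_i(n):=\mathbf 1\{i\in R(n)\}$ and $N_i(n):=\sum_{m\le n}R_i(m)$.

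### A. The sampling constraint

Given a real number $K\in(0,M]$, we require

$$
N(T)/T\in\mathcal D(K):=\Big\{c\in[0,1]^M:\ \sum_i c_i\le K\Big\}.\tag{1}
$$

### B. The error constraints

In the *misclassification problem*, $k\in[M]$ is given and we require

$$
\mathsf P_G(|\Delta\triangle G|\ge k)\le\alpha\qquad\text{for all }G\subseteq[M].\tag{2}
$$

In the *familywise problem*, $k_1,k_2\ge1$ with $k_1+k_2\le M$ are given and we require

$$
\mathsf P_G(|\Delta\setminus G|\ge k_1)\le\alpha,\qquad \mathsf P_G(|G\setminus\Delta|\ge k_2)\le\beta\qquad\text{for all }G\subseteq[M].\tag{3}
$$

In either problem, $\mathcal J_A$ is the infimum of $\mathsf E_A[T]$ over the policies that satisfy (1) and the error constraint. All limits are taken in the following regimes, which also define a scale $\theta\to\infty$ and a constant $\gamma\in[0,1)$.

| Problem | Regime | $\theta$ |
|---|---|---|
| misclassification | $\alpha\to0$; $\gamma:=0$ | $\lvert\log\alpha\rvert$ |
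| familywise, $A\ne\emptyset,[M]$ | $\alpha,\beta\to0$ with $\lvert\log\alpha\rvert\sim r\lvert\log\beta\rvert$, $r\in(0,\infty)$; $\gamma:=0$ | $\lvert\log\alpha\rvert$ |
| familywise, $A=[M]$ | $\alpha\to0$, $\beta\to\gamma$ | $\lvert\log\alpha\rvert$ |
| familywise, $A=\emptyset$ | $\beta\to0$, $\alpha\to\gamma$ | $\lvert\log\beta\rvert$ |

In the last two rows the rates are unrelated, and we set $r:=1$. Note that $\gamma=0$ whenever all error levels tend to zero.

### C. Distributional assumptions

With $g_i:=\log(f_{1i}/f_{0i})$, our only assumption is

$$
I_i:=\int g_if_{1i}\,d\nu_i\in(0,\infty),\qquad J_i:=-\int g_if_{0i}\,d\nu_i\in(0,\infty).\tag{4}
$$

Under $\mathsf P_A$, the variable $g_i(X_i(1))$ is then integrable, with mean $\mu_i:=I_i$ for $i\in A$ and $\mu_i:=-J_i$ for $i\notin A$. The log-likelihood ratio (LLR) of source $i$, and that of $\mathsf P_H$ against $\mathsf P_G$ on $\mathcal F_n$, are

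$$
\Lambda_i(n):=\sum_{m\le n}R_i(m)\,g_i(X_i(m)),\qquad \Lambda_{H,G}(n):=\sum_{i\in H\setminus G}\Lambda_i(n)-\sum_{i\in G\setminus H}\Lambda_i(n).
$$

Wald's likelihood ratio identity states that $\mathsf P_H(E)=\mathsf E_G[e^{\Lambda_{H,G}(T)};E]$ for $E\in\mathcal F_T$ with $E\subseteq\{T<\infty\}$. For such $E$ and real $t$, it gives

$$
\mathsf P_H(E,\ \Lambda_{H,G}(T)\le t)\le e^t\,\mathsf P_G(E),\qquad \mathsf P_G(T<\infty,\ \Lambda_{H,G}(T)\ge t)\le e^{-t}.\tag{5}
$$

## III. The max-min problems and the evidence function

### A. The optimal constants

For a finite list $\boldsymbol L$ of positive numbers and an integer $\kappa\ge1$, define, as in [1],

$$
\mathcal V(c;\kappa,\boldsymbol L):=\min_{|U|=\kappa}\sum_{i\in U}c_iL_i,\qquad V(\kappa,K,\boldsymbol L):=\max_c\mathcal V(c;\kappa,\boldsymbol L),
$$

$$
W(\kappa_1,\kappa_2,K,\boldsymbol L_1,\boldsymbol L_2,r):=\max_{(\hat c,\check c)}\min\{\mathcal V(\hat c;\kappa_1,\boldsymbol L_1),\ r\,\mathcal V(\check c;\kappa_2,\boldsymbol L_2)\}.
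$$

The maxima are over coefficients in $[0,1]$, one per list entry, with total at most $K$. By our convention, $\mathcal V=\infty$ if the list has fewer than $\kappa$ entries.

Let $\boldsymbol F(A)$ be the list of all $|\mu_i|$. Let $\boldsymbol I_l(A)$ and $\boldsymbol J_l(A)$ be the lists $(I_i)_{i\in A}$ and $(J_i)_{i\notin A}$, each with its $l$ smallest entries deleted.

**Definition 3.1.** In the misclassification problem, $v_A:=V(k,K,\boldsymbol F(A))$. In the familywise problem, $v_A$ is the largest of

$$
W(k_1-l,k_2,K,\boldsymbol I_0(A),\boldsymbol J_l(A),r),\qquad 0\le l\le\min\{k_1-1,|A^c|\},\tag{6}
$$

$$
W(k_1,k_2-l,K,\boldsymbol I_l(A),\boldsymbol J_0(A),r),\qquad 0\le l\le\min\{k_2-1,|A|\}.\tag{7}
$$

We let $c^*(A)\in\mathcal D(K)$ be *any* maximizer of a problem whose value is $v_A$. Each coefficient is assigned to the corresponding source, and deleted sources receive $0$.

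In [1], $c^*(A)$ is the maximizer of least $\ell^1$ norm, which is computed there explicitly. Our results hold for every maximizer, so that computation is not needed.

**Remark 3.1.** In the familywise problem, Definition 3.1 gives $v_\emptyset=V(k_2,K,\boldsymbol J_{k_1-1}(\emptyset))$ and $v_{[M]}=V(k_1,K,\boldsymbol I_{k_2-1}([M]))$, as in [1].

For other $A$, the terms of (6)–(7) in which both $\mathcal V$'s are finite are exactly the $W$-terms of [1, Definition 4.1]. Since $V$ does not decrease when $\kappa$ grows or an entry is deleted, the remaining terms reduce to

$$
\begin{aligned}
V(k_1-l^+,K,\boldsymbol I_{l^-}(A))&\quad\text{with } l=|A^c|-k_2+1,\ \text{present if } l<k_1,\\
rV(k_2-l^+,K,\boldsymbol J_{l^-}(A))&\quad\text{with } l=|A|-k_1+1,\ \text{present if } l<k_2.
\end{aligned}
$$

These are the last two terms of [1, Definition 4.1], except that $l^-$ is replaced there by $0$. The two definitions therefore agree when $k_1-1\le|A|\le M-k_2+1$.

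Outside this range the deletion can matter. Take $M=4$, $|A|=3$, $k_1=1$, $k_2=3$, $K=1$, $r=1/2$, and all $I_i=J_i=1$. The terms of (7) are $1/3$, $1/2$ and $1/3$, and [1] omits the middle one. Thus [1, Theorem 4.3] asserts $\mathcal J_A\gtrsim3|\log\alpha|$, whereas Theorem 6.1 below gives $\mathcal J_A\sim2|\log\alpha|$. The reason is that a policy reporting two of the four sources cannot miss three, so it only has to confirm those two.

### B. The evidence function

To each decision $B\subseteq[M]$ we attach a family of *critical sets* $U$, each with a level, a weight and a threshold.

| Problem | Critical sets $U$ | Level $\alpha_{B,U}$ | Weight $w_{B,U}$ | Threshold $d_{B,U}$ |
|---|---|---|---|---|
| misclassification | $\lvert U\rvert=k$ | $\alpha$ | $1$ | $d$ |
| familywise | $U\subseteq B$, $\lvert U\rvert=k_1$ | $\alpha$ | $1$ | $b$ |
| familywise | $U\subseteq B^c$, $\lvert U\rvert=k_2$ | $\beta$ | $r$ | $a$ |

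The thresholds are those of [1], [2]:

$$
e^{d}=\binom Mk\frac1\alpha,\qquad e^{b}=\binom M{k_1}\frac{2^{k_1}}\alpha,\qquad e^{a}=\binom M{k_2}\frac{2^{k_2}}\beta.\tag{8}
$$

Under $\mathsf P_G$, the decision $B$ commits one of the errors in (2)–(3) exactly when $B\triangle G$ contains a critical set of the corresponding row. Fix $A$, and let $\mathcal B_A$ be the family of decisions that commit no such error under $\mathsf P_A$. For $\lambda\in\mathbb R^M$, define

$$
S_{B,U}(\lambda):=\sum_{i\in U\cap B}\lambda_i^++\sum_{i\in U\setminus B}\lambda_i^-,\qquad
\psi(\lambda):=\max_{B\in\mathcal B_A}\ \min_{U\text{ critical for }B}w_{B,U}\,S_{B,U}(\lambda).\tag{9}
$$

Thus $S_{B,U}$ adds up the evidence in favor of the labels that $B$ assigns on $U$.

Every $B$ has a critical set, because $k\le M$ and $k_1+k_2\le M$. Hence $\psi$ is finite, nonnegative, positively homogeneous and Lipschitz. Also, $x\mapsto\psi(x\mu)$ is nondecreasing on $[0,\infty)^M$. Finally, for $B\in\mathcal B_A$ and $U$ critical for $B$,

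$$
w_{B,U}\,|\log\alpha_{B,U}|\ \sim\ w_{B,U}\,d_{B,U}\ \sim\ \theta.\tag{10}
$$

This includes the familywise problem with $A=\emptyset$, where every $B\in\mathcal B_A$ has $|B|<k_1$, so that only the level $\beta$ occurs. Likewise, only $\alpha$ occurs when $A=[M]$.

**Lemma 3.1.** $\displaystyle\max_{c\in\mathcal D(K)}\psi(c\mu)=\psi(c^*(A)\mu)=v_A\in(0,\infty)$.

*Proof:* Appendix A.

## IV. A universal asymptotic lower bound

The following estimate drives both the lower and the upper bound. For a stopping time $T$, let

$$
\xi(T):=\max_{0\le n\le T}\big|\psi(\Lambda(n))-\psi(N(n)\mu)\big|.
$$

**Lemma 4.1.** For every $\epsilon>0$ there is $C_\epsilon<\infty$ such that, for all sampling rules and all stopping times $T$ of finite mean,

$$
\mathsf E_A[\xi(T)]\le\epsilon\,\mathsf E_A[T]+C_\epsilon .
$$

*Proof:* Appendix B.

**Theorem 4.1.** In both problems and for every $A\subseteq[M]$,

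$$
\mathcal J_A\gtrsim(1-\gamma)\,\theta/v_A .
$$

*Proof:* Appendix B.

## V. A criterion for asymptotic optimality

We first recall the two rules of [2], in the form used in [1].

The *sum-intersection rule* is used in the misclassification problem. It stops as soon as the $k$ smallest of the numbers $|\Lambda_i(n)|$ sum to at least $d$, and it declares $\{i:\Lambda_i(n)>0\}$.

The *leap rule* is used in the familywise problem. At time $n$, let $\hat\Lambda_1\le\dots\le\hat\Lambda_p$ be the nonnegative LLRs, and let $\check\Lambda_1\le\dots\le\check\Lambda_{M-p}$ be the absolute values of the negative ones. Extend both lists by $+\infty$. Let $B_m$ consist of the $m$ sources with the largest LLRs, with $B_m:=[M]$ for $m>M$ and $B_m:=\emptyset$ for $m<0$. The rule stops as soon as one of the following holds:

$$
\sum_{i=1}^{k_1-l}\hat\Lambda_i\ge b\ \text{ and }\ \sum_{i=l+1}^{l+k_2}\check\Lambda_i\ge a\quad\text{for some }0\le l<k_1,\tag{11}
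$$

$$
\sum_{i=l+1}^{l+k_1}\hat\Lambda_i\ge b\ \text{ and }\ \sum_{i=1}^{k_2-l}\check\Lambda_i\ge a\quad\text{for some }0\le l<k_2.\tag{12}
$$

It declares $B_{p+l}$ in case (11) and $B_{p-l}$ in case (12). Ties are resolved arbitrarily.

The two rules have a common description. Call $B$ *certified* at time $n$ if $S_{B,U}(\Lambda(n))\ge d_{B,U}$ for every $U$ critical for $B$.

**Lemma 5.1.** For any sampling rule, each of the two rules

1. stops at the first time that some set is certified, and declares a certified set;
2. satisfies its error constraint, (2) or (3).

*Proof:* Appendix C.

**Theorem 5.1.** Fix $A\subseteq[M]$. Let $R$ be a sampling rule, not depending on the error levels, such that

$$
\sum_{n=1}^\infty\mathsf P_A\big(N_i(n)/n<c_i^*(A)-\epsilon\big)<\infty\qquad\text{for all }i\in[M],\ \epsilon>0.\tag{13}
$$

Let $(T,\Delta)$ be the sum-intersection rule or the leap rule, according to the problem. Then $\mathsf E_A[T]\lesssim\theta/v_A$. If also (1) holds and $\gamma=0$, then

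$$
\mathsf E_A[T]\sim\mathcal J_A\sim\theta/v_A.\tag{14}
$$

*Proof:* Appendix C.

**Remark 5.1.** For $A=\emptyset$ and *fixed* $\alpha$, [1, Theorems 4.2 and 5.2] assert the lower bound, and (14), without the factor $1-\alpha$. The factor is necessary.

Take $R$ satisfying (13) and (1), and let $\eta\in(0,\alpha)$. With probability $\alpha-\eta$, stop at time $1$ without sampling and declare $[M]$. Otherwise, run $R$ and the leap rule with levels $(\eta,\beta)$. This policy satisfies (1) and (3). By Theorem 5.1, its expected stopping time is $\lesssim(1-\alpha+\eta)\theta/v_\emptyset$. Letting $\eta\to0$ and using Theorem 4.1, we obtain

$$
\mathcal J_\emptyset\sim(1-\alpha)\,|\log\beta|/v_\emptyset .
$$

The case $A=[M]$ with fixed $\beta$ is symmetric.

## VI. Asymptotically optimal probabilistic sampling rules

Let $D_n:=\{i:\Lambda_i(n)\ge0\}$. Let $\mathcal H_n$ be generated by the sets sampled and the observations taken up to time $n$. A sampling rule is *probabilistic* if, given $\mathcal H_{n-1}$, source $i$ is sampled at time $n$ with probability $c_i(n,D_{n-1})$, for some deterministic function $c_i$.

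**Theorem 6.1.** Let $R$ be probabilistic. Suppose there are $C>0$ and $\delta\in[0,1)$ such that, for all $i$, $n$ and $D\subseteq[M]$,

$$
c_i(n,D)\ge Cn^{-\delta},\qquad \liminf_{m\to\infty}c_i(m,D)\ge c_i^*(D).\tag{15}
$$

Then (13) holds for every $A\subseteq[M]$. If $R$ samples at most $K$ sources at each time, then (14) holds simultaneously for every $A\subseteq[M]$ in the regimes with $\gamma=0$.

*Proof:* Appendix C.

Both families in [1, Theorem 6.3] satisfy (15). The first has $c_i(n,D)=c_i^*(D)>0$, so we may take $\delta=0$. The second has $c_i(n,D)\to c_i^*(D)$ and $c_i(n,D)\ge Cn^{-\delta}$. There, $\delta<1/2-2/\mathfrak p$ and a moment of order $\mathfrak p>4$ are required; here any $\delta<1$ will do under (4).

**Remark 6.1.** Such rules exist for every integer $K$. Take

$$
c_i(n,D)=(1-n^{-1/2})\,c_i^*(D)+n^{-1/2}K/M,
$$

and use systematic sampling [11]. Lay half-open intervals of these lengths end to end, starting at $0$. Sample the sources whose intervals meet $u+\mathbb Z$, where $u$ is uniform on $[0,1)$. Each source is sampled with the prescribed probability. At most $K$ are sampled, because the intervals lie in $[0,K)$.

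## VII. Conclusion

Under either generalized error metric, the optimal expected stopping time is, to first order, the time needed to raise $\psi$ to the level $\theta$ at the largest drift that the budget allows. This gives the optimality theory of [1], with two boundary cases corrected, under finite Kullback–Leibler numbers alone. The argument does not address second-order terms, which [8] obtains under full sampling.

## References

[1] A. Tsopelakos and G. Fellouris, "Sequential anomaly identification with observation control under generalized error metrics," arXiv:2412.04693, Dec. 2024.

[2] Y. Song and G. Fellouris, "Sequential multiple testing with generalized error control: An asymptotic optimality theory," *Ann. Statist.*, vol. 47, 2019; arXiv:1608.07014.

[3] A. Tsopelakos and G. Fellouris, "Sequential anomaly detection under sampling constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023; arXiv:2111.09989.

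[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[5] S. Nitinawarat, G. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," arXiv:1902.03475, 2019.

[8] J. Liu and Y. Song, "Sequential multiple testing: A second-order asymptotic analysis," arXiv:2603.04685, 2026.

[9] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

[10] R. H. Farrell, "Limit theorems for stopped random walks," *Ann. Math. Statist.*, vol. 35, 1964.

[11] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

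## Appendix A

This appendix proves Lemma 3.1. The familywise case rests on an exchange argument, which will also identify the leap rule. Let

$$
Q(B,\lambda):=\Big(\min_{U\subseteq B,\ |U|=k_1}\ \sum_{i\in U}\lambda_i^+,\ \ \min_{U\subseteq B^c,\ |U|=k_2}\ \sum_{i\in U}\lambda_i^-\Big).
$$

**Lemma A.1.** Let $\lambda\in\mathbb R^M$, $c\in[0,1]^M$ and $|B|=m$. Let $B_m$ index the $m$ largest coordinates of $\lambda$, with ties resolved arbitrarily. Then $Q(B,c\lambda)\le Q(B_m,c'\lambda)$ for some rearrangement $c'$ of $c$.

*Proof.* Pair each $i\in B\setminus B_m$ with a distinct $j\in B_m\setminus B$, and obtain $c'$ by exchanging $c_i$ and $c_j$ in each pair. Since $\lambda_i\le\lambda_j$, we have $c_i\lambda_i^+\le c'_j\lambda_j^+$ and $c_j\lambda_j^-\le c'_i\lambda_i^-$. So each summand available in either minimum is replaced by one that is at least as large. ∎

*Proof of Lemma 3.1.* If $B\notin\mathcal B_A$, then some critical $U$ lies in $A\triangle B$, and $S_{B,U}(c\mu)=0$. In evaluating $\psi(c\mu)$ we may therefore maximize over all $B\subseteq[M]$. The choice $B=A$, $c_i\equiv K/M$ shows that $\max_c\psi(c\mu)$ is positive, and it is finite because $\psi$ is Lipschitz.

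In the misclassification problem, $S_{B,U}(c\mu)\le\sum_{i\in U}c_i|\mu_i|$, with equality for $B=A$. Hence $\psi(c\mu)=\mathcal V(c;k,\boldsymbol F(A))$, which proves the claim.

In the familywise problem, $\psi(c\mu)=\max_B\min\{Q_1(B,c\mu),rQ_2(B,c\mu)\}$. The set $\mathcal D(K)$ is invariant under rearrangements. By Lemma A.1 with $\lambda=\mu$, the joint maximum over $(B,c)$ is thus attained with $B=B_m$ for some $m$.

For $m=|A|+l$, the set $B_m$ consists of $A$ and the $l$ sources outside $A$ with the smallest $J_i$. These $l$ sources contribute zeros to $Q_1$. So $Q_1=0$ if $l\ge k_1$, and otherwise

$$
Q(B_m,c\mu)=\big(\mathcal V(c;k_1-l,\boldsymbol I_0(A)),\ \mathcal V(c;k_2,\boldsymbol J_l(A))\big),
$$

with $c$ restricted to the relevant sources. Maximizing over $c$ gives (6). Symmetrically, $m=|A|-l$ gives (7). The joint maximum is therefore $v_A$, and it is attained at $c^*(A)$. ∎

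## Appendix B

This appendix proves Lemma 4.1 and Theorem 4.1.

*Proof of Lemma 4.1.* Since $\psi$ is Lipschitz and $\epsilon$ is arbitrary, it suffices to prove the bound for $\max_{n\le T}|\Lambda_i(n)-\mu_iN_i(n)|$ with $i$ fixed.

By truncating and recentering, write $g_i-\mu_i=\phi+\chi$, where $\phi$ is bounded, $\mathsf E_A[\phi(X_i(1))]=0$ and $\mathsf E_A|\chi(X_i(1))|\le\epsilon$. Then

$$
\Lambda_i(n)-\mu_iN_i(n)=\sum_{m\le n}R_i(m)\,\phi(X_i(m))+\sum_{m\le n}R_i(m)\,\chi(X_i(m)).
$$

The variable $R_i(m)\mathbf 1\{T\ge m\}$ is $\mathcal F_{m-1}$-measurable, and $X_i(m)$ is independent of $\mathcal F_{m-1}$. So the second sum contributes at most

$$
\sum_{m\ge1}\mathsf P_A(T\ge m)\,\mathsf E_A|\chi(X_i(m))|\le\epsilon\,\mathsf E_A[T].
$$

For the same reason, the first sum stopped at $T$ is a martingale with second moments at most $\|\phi\|_\infty^2\mathsf E_A[T]$. Doob's inequality states that $\mathsf E[\sup_n\zeta_n^2]\le4\sup_n\mathsf E[\zeta_n^2]$ for any martingale $\zeta$. Hence the first sum contributes at most

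$$
2\|\phi\|_\infty\sqrt{\mathsf E_A[T]}\le\epsilon\,\mathsf E_A[T]+\|\phi\|_\infty^2/\epsilon .\qquad∎
$$

*Proof of Theorem 4.1.* Fix $q\in(0,1)$ and $\epsilon>0$. Take any policy that satisfies (1) and the error constraint and has $\mathsf E_A[T]<\infty$. All $o(1)$ terms below are uniform in the policy.

Let $B\in\mathcal B_A$, and let $U$ be critical for $B$. Let $G:=(A\setminus U)\cup(U\setminus B)$, which disagrees with $B$ on $U$ and agrees with $A$ elsewhere. Since $U\subseteq B\triangle G$, the error constraint gives $\mathsf P_G(\Delta=B)\le\alpha_{B,U}$. Since $A\setminus G\subseteq U\cap B$ and $G\setminus A\subseteq U\setminus B$, we have $\Lambda_{A,G}(T)\le S_{B,U}(\Lambda(T))$. By (5) and (10),

$$
\mathsf P_A\big(\Delta=B,\ w_{B,U}S_{B,U}(\Lambda(T))<q\theta\big)\le e^{q\theta/w_{B,U}}\,\alpha_{B,U}=o(1).
$$

There are finitely many pairs $(B,U)$, and the error constraint gives $\mathsf P_A(\Delta\in\mathcal B_A)\ge1-\gamma-o(1)$. Therefore

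$$
\mathsf P_A\big(\psi(\Lambda(T))\ge q\theta\big)\ge1-\gamma-o(1).
$$

On the other hand, (1), homogeneity and Lemma 3.1 give $\psi(N(T)\mu)\le v_AT$. By Markov's inequality and Lemma 4.1,

$$
q\theta\,(1-\gamma-o(1))\le\mathsf E_A[\psi(\Lambda(T))]\le(v_A+\epsilon)\,\mathsf E_A[T]+C_\epsilon .
$$

Take the infimum over policies, divide by $\theta$ and pass to the limit. Then let $q\to1$ and $\epsilon\to0$. ∎

## Appendix C

This appendix proves Lemma 5.1 and Theorems 5.1 and 6.1.

*Proof of Lemma 5.1.* (1) For the sum-intersection rule, note that $S_{B,U}(\lambda)\le\sum_{i\in U}|\lambda_i|$, with equality when $B=\{i:\lambda_i>0\}$. This proves the claim.

For the leap rule, $B$ is certified exactly when $Q(B,\Lambda(n))\ge(b,a)$. By Lemma A.1 with $c=(1,\dots,1)$, if $B$ is certified then so is $B_{|B|}$.

Let $0\le l\le M-p$. The positive parts of the LLRs on $B_{p+l}$ are $l$ zeros and $\hat\Lambda_1,\dots,\hat\Lambda_p$. The negative parts on its complement are $\check\Lambda_{l+1},\dots,\check\Lambda_{M-p}$. So $B_{p+l}$ is certified exactly when $l<k_1$ and the inequalities in (11) hold. Values $l>M-p$ add nothing, since (11) for such an $l$ implies (11) for $l=M-p$, with the same decision $[M]$. Symmetrically, (12) describes the certification of $B_{p-l}$.

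(2) Suppose that the error belonging to a given row of the table of critical sets occurs under $\mathsf P_A$. Then $A\triangle\Delta$ contains a set $U$ of that row that is critical for $\Delta$. Let $U'\subseteq U$ index the nonzero terms of $S_{\Delta,U}(\Lambda(T))$. Since $\Delta$ is certified and disagrees with $A$ on $U$,

$$
\Lambda_{A\triangle U',A}(T)=S_{\Delta,U}(\Lambda(T))\ge d_{\Delta,U}.
$$

For the sum-intersection rule we may take $U'=U$, because $\Delta$ agrees with the signs of the LLRs. This leaves $\binom Mk$ possible sets $U'$. For the leap rule there are at most $2^{k_j}\binom M{k_j}$ possible sets, with $j=1$ or $2$ according to the row. A union bound, the second inequality in (5), and (8) now give (2) and (3). ∎

*Proof of Theorem 5.1.* Let $h$ be the largest $w_{B,U}d_{B,U}$ over $B\in\mathcal B_A$ and $U$ critical for $B$. By (10), $h\sim\theta$. No set is certified before time $T$, by Lemma 5.1, so

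$$
\psi(\Lambda(n))<h\qquad\text{for }1\le n<T.
$$

Fix $q\in(0,1)$ and $\epsilon\in(0,qv_A)$. Call a time $n\ge1$ *good* if $N(n)\ge qn\,c^*(A)$. By (13), the number $Y$ of times that are not good has finite mean, and this mean does not depend on the error levels.

Let $\tau:=\min\{T,t\}$ for an integer $t\ge1$. If $n<\tau$ is good, then Lemma 3.1, homogeneity and monotonicity give

$$
qv_An\le\psi(N(n)\mu)\le h+\xi(\tau).
$$

Counting the good and the remaining times before $\tau$, we get

$$
\tau\le1+Y+\frac{h+\xi(\tau)}{qv_A}.
$$

Taking expectations and applying Lemma 4.1 yields

$$
(qv_A-\epsilon)\,\mathsf E_A[\tau]\le h+C_\epsilon+qv_A\,(1+\mathsf E_A[Y]).
$$

Let $t\to\infty$, divide by $\theta$ and pass to the limit. Then let $q\to1$ and $\epsilon\to0$. This gives $\mathsf E_A[T]\lesssim\theta/v_A$.

If (1) holds, then $\mathcal J_A\le\mathsf E_A[T]$ by Lemma 5.1. For $\gamma=0$, (14) now follows from Theorem 4.1. ∎

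*Proof of Theorem 6.1.* Fix $A$. Let $s_i$ be the sign of $\mu_i$, and let $\rho_i:=\int\sqrt{f_{0i}f_{1i}}\,d\nu_i$. Then $\mathsf E_A[e^{-s_ig_i(X_i(n))/2}]=\rho_i$, and $\rho_i<1$ by (4). Since $X_i(n)$ is independent of $\mathcal H_{n-1}$ and $R(n)$ jointly,

$$
\mathsf E_A\big[e^{-s_i\Lambda_i(n)/2}\,\big|\,\mathcal H_{n-1}\big]=e^{-s_i\Lambda_i(n-1)/2}\,\big(1-(1-\rho_i)\,c_i(n,D_{n-1})\big).
$$

Iterate this, using the first condition in (15) and $\sum_{m\le n}m^{-\delta}\ge n^{1-\delta}$. Markov's inequality then gives

$$
\mathsf P_A(D_n\ne A)\le\sum_i\mathsf P_A(s_i\Lambda_i(n)\le0)\le\sum_i\exp\{-(1-\rho_i)\,Cn^{1-\delta}\}.
$$

The right side is summable, so $Y':=|\{n\ge0:D_n\ne A\}|$ has finite mean.

Fix $i$ and $\epsilon>0$. By the second condition in (15), for all $n$ beyond some deterministic index,

$$
\sum_{m\le n}c_i(m,D_{m-1})\ge\sum_{m\le n}c_i(m,A)-Y'\ge n\,(c_i^*(A)-\epsilon)-Y'.
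$$

The difference between $N_i(n)$ and the left side is an $(\mathcal H_n)$-martingale that starts at $0$ and has increments bounded by $1$. By the Azuma–Hoeffding inequality, such a martingale is below $-\epsilon n$ at time $n$ with probability at most $e^{-\epsilon^2n/2}$. Hence, for these $n$,

$$
\mathsf P_A\big(N_i(n)/n<c_i^*(A)-3\epsilon\big)\le\mathsf P_A(Y'>\epsilon n)+e^{-\epsilon^2n/2}.
$$

Both terms are summable, which proves (13). If at most $K$ sources are sampled at each time, then (1) holds, and Theorem 5.1 gives (14). ∎
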